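# A Short Proof of the Asymptotic Theory for Reduced-rank Regression with Sparse Singular Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reduced-rank regression, each layer of the singular value decomposition of the coefficient matrix can be estimated by unit-rank least squares with an adaptive lasso penalty. Chen, Chan and Stenseth showed that this non-convex criterion has a local minimizer that is $\sqrt T$-consistent, selection consistent and asymptotically normal. We derive all three properties from one quadratic inequality and one pair of stationarity equations, without localization, a limit process or an argmax theorem. The conclusions hold for every global minimizer and every $\sqrt T$-consistent local minimizer, and higher ranks follow by substitution. We also correct the formula for the limiting distribution. For higher ranks, we show that a joint convergence assumption, implicit in the original proof and satisfied by the classical initial estimator, cannot be dropped.

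## 1 Introduction

Let responses $s_t\in\mathbb R^m$ and predictors $g_t\in\mathbb R^n$ be related by $s_t=Cg_t+e_t$ for $t=1,\dots,T$, where $m$ and $n$ are fixed and $C$ has known rank $r$. Collecting the observations as columns gives

$$S=CG+E. \tag{1.1}$$

The singular value decomposition (SVD) splits $C$ into unit-rank layers, $C=C_1+\dots+C_r$. The layers are identified when the singular values satisfy $d_1>\dots>d_r>0$, which we assume throughout. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

Chen, Chan and Stenseth (2010), hereafter CCS, estimate layers with sparse singular vectors by *exclusive extraction*. Let $\tilde C$ be a $\sqrt T$-consistent initial estimator, with $k$th layer $\tilde C_k$. Then $C_k$ is estimated by the product $uv^\top$ that minimizes

$$\|S_k-uv^\top G\|^2+\lambda_T\sum_{i,j}w_{ij}|u_iv_j|,\qquad S_k=S-(\tilde C-\tilde C_k)G,\quad w_{ij}=|(\tilde C_k)_{ij}|^{-\gamma}. \tag{1.2}$$

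These are the adaptive lasso weights of Zou (2006). For $r=1$ one takes $S_1=S$. A factor $1/2$ on the sum of squares would only rescale $\lambda_T\ge0$.

The main result of CCS is that (1.2) has a local minimizer which

- converges at the rate $T^{-1/2}$ (their Theorems 1 and 4);
- is asymptotically normal on the true supports (their Theorems 2 and 5);
- recovers those supports with probability tending to one (their Theorems 3 and 6).

The numbering is that of the 2010 manuscript, a revision of which appeared in 2012.

The original proof has three stages. It first finds a local minimizer inside a small neighborhood, in the manner of Fan and Li (2001). It then obtains normality along the lines of Knight and Fu (2000) and Zou (2006). This is the long stage: it computes an extended-valued limit of the localized criterion, minimizes that limit by profiling, enlarges the neighborhood using the law of the iterated logarithm, and applies the argmax theorem. Finally, it deduces selection consistency from normality and the optimality conditions. Each stage is then revisited for $r>1$.

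The method was developed further by Chen and Chan (2016) and Mishra et al. (2017). The work closest to ours in technique concerns global minimizers. Bunea et al. (2012) and He and Huang (2016) study a group penalty under a rank constraint. The latter obtain rates by comparing the criterion at the estimate and at the truth, and they also prove selection consistency, but give no limiting distribution. Chen et al. (2022) write the unit-rank problem as a minimization over matrices of rank at most one, and derive high-dimensional error bounds for the unweighted penalty.

We borrow this matrix viewpoint and the comparison with the truth, which together give existence and the rate in a few lines. The main simplification is that the second stage can be removed entirely. CCS use the stationarity equations only to exclude null coordinates. Once those are excluded, the same equations at the remaining coordinates form a linear system that can be solved by inspection. The order of argument, sparsity before normality, is that of Fan and Li (2001).

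One qualification is needed. For $r>1$, the proof of Theorem 5 of CCS adds two asymptotically normal terms, which requires their joint convergence, although only marginal normality of $\tilde C$ is stated. We make the joint assumption explicit and verify it for the classical initial estimator that CCS propose. We also show that the theorem is false with marginal normality alone.

Section 2 proves two deterministic facts about the unit-rank problem. Section 3 reduces higher ranks to that problem. The asymptotic results are in Section 4, and Section 5 concludes.

## 2 Sparse Unit-rank Regression

In this section $S=M^*G+E$, where $M^*=u^*v^{*\top}\ne0$ and $E$ is an arbitrary matrix. After relabeling and rescaling, the supports of $u^*$ and $v^*$ are $\mathcal A=\{1,\dots,m_0\}$ and $\mathcal B=\{1,\dots,n_0\}$, and $u_1^*=1$. Subscripts $\mathcal A$ and $\mathcal B$ select subvectors and submatrices. The criterion is

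$$Q_T(M)=\|S-MG\|^2+\lambda_T\sum_{i,j}w_{ij}|M_{ij}|,\qquad \operatorname{rank}(M)\le1.$$

We allow $w_{ij}\in[0,\infty]$, with $\infty\cdot0=0$, and minimizers are understood to have finite criterion value. Put

$$K_T=\frac{GG^\top}{T},\qquad Z_T=\frac{EG^\top}{\sqrt T},\qquad \omega_{ij}=\frac{\lambda_Tw_{ij}}{\sqrt T}.$$

### 2.1 A Global Bound

**Lemma 1.** Suppose the smallest eigenvalue $\kappa_T$ of $K_T$ is positive and $\|\omega_{\mathcal{AB}}\|<\infty$. Then $Q_T$ has a global minimizer, and every global minimizer $\hat M$ satisfies

$$\sqrt T\,\|\hat M-M^*\|\le\frac{2\|Z_T\|+\|\omega_{\mathcal{AB}}\|}{\kappa_T}. \tag{2.1}$$

*Proof:* Let $H=\sqrt T(M-M^*)$. Expand the square, discard the nonnegative penalty terms outside $\mathcal A\times\mathcal B$, and apply the triangle inequality to the others:

$$\begin{aligned}Q_T(M)-Q_T(M^*)&\ge\operatorname{tr}(HK_TH^\top)-2\operatorname{tr}(Z_TH^\top)-\sum_{\mathcal A\times\mathcal B}\omega_{ij}|H_{ij}|\\&\ge\kappa_T\|H\|^2-(2\|Z_T\|+\|\omega_{\mathcal{AB}}\|)\|H\|.\end{aligned}$$

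Hence every $M$ with $Q_T(M)\le Q_T(M^*)$ obeys (2.1). The matrices of rank at most one form a closed set and $Q_T$ is lower semicontinuous. This nonempty sublevel set is therefore compact, and the minimum is attained. ∎

### 2.2 Stationarity Equations

By a local minimizer we mean one of $(u,v)\mapsto Q_T(uv^\top)$. This includes local minimizers under the constraint $u_1=1$, because $(u,v)\mapsto(u/u_1,u_1v)$ is continuous near such a point and preserves $uv^\top$.

**Lemma 2.** Let $(\hat u,\hat v)$ be a local minimizer, and let

$$R=\frac{(S-\hat u\hat v^\top G)G^\top}{\sqrt T}=Z_T-\sqrt T(\hat u\hat v^\top-M^*)K_T. \tag{2.2}$$

Then

$$\begin{aligned}2|(R\hat v)_i|&=\sum_j\omega_{ij}|\hat v_j|&&\text{whenever }\hat u_i\ne0,\\ 2|(R^\top\hat u)_j|&=\sum_i\omega_{ij}|\hat u_i|&&\text{whenever }\hat v_j\ne0.\end{aligned} \tag{2.3}$$

*Proof:* If $\hat u_i\neq0$, the criterion is finite and differentiable near $\hat u_i$ as a function of $u_i$ alone. Its derivative at $\hat u_i$ is $\sqrt T\{-2(R\hat v)_i+\operatorname{sign}(\hat u_i)\sum_j\omega_{ij}|\hat v_j|\}$, and this must vanish. The argument for $v_j$ is the same. ∎

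## 3 Extension to Higher Ranks

For any $r$, problem (1.2) is an instance of Section 2 with $M^*=C_k$, because

$$S_k=C_kG+E_k,\qquad E_k=E-\{(\tilde C-C)-(\tilde C_k-C_k)\}G. \tag{3.1}$$

To control $E_k$ we need only that a layer depends smoothly on the matrix.

The same argument will cover the classical reduced-rank estimator (Reinsel and Velu, 1998). For positive definite $N$, let $\psi(X,N)=PX$, where $P$ is the orthogonal projection onto the $r$ leading eigenvectors of $XNX^\top$. The classical estimator is

$$\tilde C=\psi(\bar C,K_T),\qquad \bar C=SG^\top(GG^\top)^{-1}. \tag{3.2}$$

**Lemma 3.** The map taking $X$ to its $k$th SVD layer $X_k$, $k\le r$, is continuously differentiable near $C$. For any positive definite $K$, the map $\psi$ is continuously differentiable near $(C,K)$.

*Proof:* We use the Riesz projection (Kato, 1966). Let $Y$ be symmetric, with no eigenvalue on a circle $\Gamma\subset\mathbb C$. Diagonalizing $Y$ and applying Cauchy's formula shows that

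$$P_\Gamma(Y)=\frac1{2\pi\mathrm i}\oint_\Gamma(zI-Y)^{-1}dz$$

projects orthogonally onto the eigenvectors whose eigenvalues lie inside $\Gamma$. Differentiation under the integral shows that $P_\Gamma$ is smooth near $Y$.

Let $\Gamma$ separate $d_k^2$ from the other eigenvalues of $CC^\top$. Since eigenvalues vary continuously, $X_k=P_\Gamma(XX^\top)X$ near $C$. If instead $\Gamma$ separates the $r$ positive eigenvalues of $CKC^\top$ from zero, then $\psi(X,N)=P_\Gamma(XNX^\top)X$ near $(C,K)$. ∎

## 4 Theoretical Properties

We use the conditions of CCS.

**C1.** $K_T\to_pK$ for a positive definite $K$. Its leading $n_0\times n_0$ block is denoted by $K_{11}$.

**C2.** The errors $e_t$ are i.i.d. with mean zero and covariance matrix $\Sigma_e$.

**C3.** $\gamma>0$, $\lambda_T/\sqrt T\to0$ and $\lambda_TT^{(\gamma-1)/2}\to\infty$.

As is usual in stochastic regression, C2 is understood to include independence of $e_t$ from $(g_1,\dots,g_t,e_1,\dots,e_{t-1})$. This is automatic for nonrandom predictors. We use C2 only through the following standard limit, which CCS take as known. A proof is included for completeness.

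**Proposition 1.** Under C1 and C2, $Z_T$ converges in distribution to a centered normal matrix whose $(i,j)$ and $(i',j')$ entries have covariance $(\Sigma_e)_{ii'}K_{jj'}$.

*Proof:* The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) states that square-integrable martingale differences $\eta_{Tt}$ satisfy $\sum_t\eta_{Tt}\to_dN(0,\sigma^2)$ if, for a constant $\sigma^2$ and every $\epsilon>0$,

$$\sum_t\mathbb E(\eta_{Tt}^2\mid\mathcal F_{t-1})\to_p\sigma^2,\qquad\sum_t\mathbb E\{\eta_{Tt}^2I(|\eta_{Tt}|>\epsilon)\mid\mathcal F_{t-1}\}\to_p0.$$

Split $1,\dots,T$ into $q$ consecutive blocks of nearly equal length. By C1, the sum of $\|g_t\|^2/T$ over each block tends to $\operatorname{tr}(K)/q$. As $q$ is arbitrary, $\mu_T=\max_{t\le T}\|g_t\|/\sqrt T\to_p0$.

Fix a matrix $X$ with $\|X\|\le1$. Take $\eta_{Tt}=T^{-1/2}e_t^\top Xg_t\,I(\|g_t\|\le\sqrt T)$ and $\mathcal F_{t-1}=\sigma(g_1,\dots,g_t,e_1,\dots,e_{t-1})$. When $\mu_T\le1$, we have $\sum_t\eta_{Tt}=\operatorname{tr}(X^\top Z_T)$, and the first sum above equals $\operatorname{tr}(X^\top\Sigma_eXK_T)$. The second is at most $\operatorname{tr}(K_T)h(\epsilon/\mu_T)\to_p0$, where $h(x)=\mathbb E\{\|e_1\|^2I(\|e_1\|>x)\}$. The Cramér–Wold device gives the result. ∎

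### 4.1 Unit-rank Case

We work in the setting of Section 2. About the errors and the weights we assume only that

$$Z_T=O_p(1),\qquad w_{ij}=|\tilde M_{ij}|^{-\gamma}\ \text{ with }\ \gamma\ge0,\quad\tilde M-M^*=O_p(T^{-1/2}). \tag{4.1}$$

For model (1.1) with $r=1$ and $\tilde M=\tilde C$, this holds under C1 and C2 by Proposition 1.

**Theorem 1.** Assume C1, (4.1) and $\lambda_T=O(\sqrt T)$. With probability tending to one, $Q_T$ has a global minimizer, and each one has the form $\hat u\hat v^\top$ with $\hat u_1=1$. For any choice of global minimizer,

$$\|\hat u-u^*\|+\|\hat v-v^*\|=O_p(T^{-1/2}). \tag{4.2}$$

*Proof:* On $\mathcal A\times\mathcal B$ we have $w_{ij}\to_p|M^*_{ij}|^{-\gamma}<\infty$, so $\omega_{\mathcal{AB}}=O_p(1)$. Lemma 1 gives existence and $\hat M-M^*=O_p(T^{-1/2})$. Since $M_{11}^*\ne0$, the factors $\hat u_i=\hat M_{i1}/\hat M_{11}$ and $\hat v_j=\hat M_{1j}$ inherit this rate. ∎

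From now on, $(\hat u,\hat v)$ is any estimator with $\hat u_1=1$ that satisfies (4.2) and is a local minimizer with probability tending to one. This covers both the global minimizers and the local minimizer of CCS. Let $\mathcal A_T$ and $\mathcal B_T$ be the supports of $\hat u$ and $\hat v$.

**Theorem 2.** Under C1, C3 and (4.1), $P(\mathcal A_T=\mathcal A,\ \mathcal B_T=\mathcal B)\to1$.

*Proof:* By (4.2), the coordinates in $\mathcal A$ and $\mathcal B$ are nonzero with probability tending to one. By (2.2) and (4.2), $R=O_p(1)$. For $(i,j)\notin\mathcal A\times\mathcal B$ we have $\sqrt T\tilde M_{ij}=O_p(1)$, so

$$\omega_{ij}=\lambda_TT^{(\gamma-1)/2}\,|\sqrt T\tilde M_{ij}|^{-\gamma}\to_p\infty.$$

If $i\notin\mathcal A$ and $\hat u_i\ne0$, then (2.3) forces $2|(R\hat v)_i|\ge\omega_{i1}|\hat v_1|$. If $j\notin\mathcal B$ and $\hat v_j\ne0$, it forces $2|(R^\top\hat u)_j|\ge\omega_{1j}$. In both inequalities the left side is $O_p(1)$ and the right side diverges, since $\hat v_1\to_pv_1^*\neq0$. So each of these finitely many events has probability tending to zero. ∎

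**Theorem 3.** Assume C1, C3 and (4.1). Write $u=u^*_{\mathcal A}$, $v=v^*_{\mathcal B}$ and $Z=(Z_T)_{\mathcal{AB}}$, and let $a=\sqrt T(\hat u_{\mathcal A}-u)$ and $b=\sqrt T(\hat v_{\mathcal B}-v)$. Then

$$a=\frac{Zv-(Zv)_1u}{v^\top K_{11}v}+o_p(1),\qquad b=\frac{K_{11}^{-1}Z^\top u-(u^\top a)v}{u^\top u}+o_p(1). \tag{4.3}$$

Consequently $(a,b)$ is jointly asymptotically normal with mean zero whenever $Z_T$ is, and in particular under C2.

*Proof:* By Theorem 2 we may work on the event $\{\mathcal A_T=\mathcal A,\ \mathcal B_T=\mathcal B\}$. There (2.3) holds for all $i\in\mathcal A$ and $j\in\mathcal B$, and involves only entries in $\mathcal A\times\mathcal B$. On these entries $\omega_{ij}\to_p0$ by C3. Since $R=O_p(1)$ and the estimator is consistent,

$$R_{\mathcal{AB}}v=o_p(1),\qquad R_{\mathcal{AB}}^\top u=o_p(1).$$

The matrix $\sqrt T(\hat u\hat v^\top-M^*)$ equals $av^\top+ub^\top+ab^\top/\sqrt T$ on $\mathcal A\times\mathcal B$ and vanishes elsewhere. Thus (2.2) gives $R_{\mathcal{AB}}=Z-(av^\top+ub^\top)K_{11}+o_p(1)$, and the two relations become

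$$\begin{aligned}Zv&=(v^\top K_{11}v)\,a+(b^\top K_{11}v)\,u+o_p(1),\\ K_{11}^{-1}Z^\top u&=(u^\top a)\,v+(u^\top u)\,b+o_p(1).\end{aligned}$$

As $a_1=0$ and $u_1=1$, the first coordinate of the first line reads $b^\top K_{11}v=(Zv)_1+o_p(1)$. The first line now gives $a$, and the second gives $b$. Hence $(a,b)$ is a fixed linear function of $Z_T$ plus $o_p(1)$, and Slutsky's theorem applies. ∎

**Remark:** The same calculation applies with $\lambda_T=0$ to the submodel with responses $\mathcal A$ and predictors $\mathcal B$. The penalized estimator is therefore within $o_p(T^{-1/2})$ of the unit-rank least squares estimator that knows the supports.

**Remark:** The limit displayed in the proof of Theorem 2 of CCS lacks the term $(Zv)_1u$ and its contribution to $b$. To see that the term belongs, take $n=1$, $K=1$ and $m=m_0=2$. Then $\hat u_2$ is a ratio of two estimated slopes, and the delta method gives $a_2=(Z_2-u_2Z_1)/v+o_p(1)$, as in (4.3). The statement of their theorem is unaffected.

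### 4.2 General Case

Fix $k\le r$ and write $C_k=u^*v^{*\top}$, normalized as in Section 2. We keep $Z_T=EG^\top/\sqrt T$ for the errors of (1.1), and put

$$\Delta_T=\sqrt T(\tilde C-C),\qquad Z_T^{(k)}=E_kG^\top/\sqrt T.$$

**Theorem 4.** Assume C1, C2 and $\Delta_T=O_p(1)$, and consider the criterion (1.2).

1. If $\lambda_T=O(\sqrt T)$, the conclusions of Theorem 1 hold.
2. Under C3, every $\sqrt T$-consistent local minimizer is selection consistent and satisfies (4.3) with $Z=(Z_T^{(k)})_{\mathcal{AB}}$.
3. Under C3, $(a,b)$ is jointly asymptotically normal with mean zero whenever $(Z_T,\Delta_T)$ is. This is the case for the classical estimator (3.2).

*Proof:* Let $D_k$ be the derivative of $X\mapsto X_k$ at $C$. Lemma 3 and (3.1) give

$$\sqrt T(\tilde C_k-C_k)=D_k(\Delta_T)+o_p(1),\qquad Z_T^{(k)}=Z_T-\{\Delta_T-D_k(\Delta_T)\}K+o_p(1).$$

So the unit-rank model (3.1) satisfies (4.1) with $\tilde M=\tilde C_k$. Moreover, $Z_T^{(k)}$ is asymptotically normal with mean zero whenever $(Z_T,\Delta_T)$ is. Theorems 1–3 now apply as stated.

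It remains to treat (3.2). For positive definite $N$, the matrices $CNC^\top$ and $C$ have the same range, so $\psi(C,N)=C$. Also $\sqrt T(\bar C-C)=Z_TK_T^{-1}$. Let $D$ be the derivative of $\psi(\cdot,K)$ at $C$. By the continuous differentiability in Lemma 3,

$$\Delta_T=\sqrt T\{\psi(\bar C,K_T)-\psi(C,K_T)\}=D(Z_TK^{-1})+o_p(1).$$

Proposition 1 gives the joint normal limit of $(Z_T,\Delta_T)$. ∎

**Remark:** Marginal normality of $\Delta_T$ does not suffice in part 3. Take $m=n=r=2$, $k=1$, $\Sigma_e=I$,

$$C=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad K=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$

The entries $z_1,z_2$ of the first column of $Z_T$ converge jointly to independent standard normal variables. Hence $\xi_T=2z_1\operatorname{sign}(z_2)\to_dN(0,4)$. Let $\tilde C=U_TC$, where $U_T$ is the counterclockwise rotation through the angle $\xi_T/\sqrt T$. The layers of $\tilde C$ are $U_TC_1$ and $U_TC_2$, so

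$$\Delta_T=\xi_T\begin{pmatrix}0&-1\\2&0\end{pmatrix}+o_p(1),\qquad Z_T^{(1)}=Z_T-\xi_T\begin{pmatrix}0&-1\\0&0\end{pmatrix}K+o_p(1).$$

Thus $\Delta_T$ is asymptotically normal. However, $\mathcal A=\mathcal B=\{1\}$, and part 2 gives

$$\sqrt T(\hat v_1-2)=z_1\{1+\operatorname{sign}(z_2)\}+o_p(1).$$

The limit has an atom of mass $1/2$ at zero, so it is not normal.

Hodges' device turns this $\tilde C$ into a statistic. Compute it with the fixed matrix $C^0=\operatorname{diag}(2,1)$ in place of $C$ and with $S-C^0G$ in place of $E$. Use it when $\|\bar C-C^0\|\le T^{-1/4}$, and use $\bar C$ otherwise. The resulting estimator is asymptotically normal at every parameter value, and the failure at $C^0$ remains.

## 5 Discussion

Non-convexity causes no difficulty in this problem because the rank constraint enters in only two ways. The feasible set is closed and contains the truth, which gives Lemma 1. It also allows one coordinate of a factor to move while the others stay fixed, which gives Lemma 2.

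Selection and normality are then two readings of (2.3). At a null coordinate the right side diverges, so the coordinate must vanish. At an active coordinate the right side tends to zero, so the normal equations of the true submodel hold asymptotically. The criterion itself never has to be passed to a limit.

Because the unit-rank argument needs only (4.1), it does not have to be repeated for higher ranks. By (4.3), the sum of the fitted layers again meets the requirements that Theorem 4 places on $\tilde C$. The theorem therefore also covers any fixed number of rounds of exclusive extraction. Like the original results, ours describe minimizers and do not assert that a particular algorithm finds them.
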